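# The Best Factor in the $L_1$ Deviation Inequality with the Sanov Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weissman, Ordentlich, Seroussi, Verdú and Weinberger showed that, for independent identically distributed samples on $a$ symbols, the probability of an $L_1$ deviation of at least $\epsilon$ is at most $2^a-2$ times the exponential term of Sanov's theorem. We prove that the least factor depending only on $a$ that can replace $2^a-2$, with the same exponent, is asymptotic to $e^{1/e}\,2^a/\sqrt{2\pi a}$. We also bound it by central binomial coefficients for every $a\ge2$. When the factor may depend on $\epsilon\in(0,2)$ as well, we determine it to within absolute constants.

**Key words:** Sanov's theorem, $L_1$ distance, Chernoff bound, chain decomposition, Dvoretzky–Kiefer–Wolfowitz inequality.

## 1 Preliminaries

Fix an alphabet $\mathcal A=\{1,\dots,a\}$ with $a\ge2$. The empirical distribution of $m$ independent samples from a distribution $P$ on $\mathcal A$ is written $\hat P$. Logarithms are natural, and

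$$D_B(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$$

is the binary divergence, taken to be infinite if $q>1$ or $q>p=0$.

Given $0<\epsilon<2$, put

$$v=\epsilon/2,\qquad \eta=1-v,\qquad d(p)=D_B(p+v\|p),\qquad \delta=\min_{A\subseteq\mathcal A}d(P(A)).$$

Theorem 2.1 of Weissman et al. [1] identifies $\delta$ as the Sanov exponent of the event $\|P-\hat P\|_1\ge\epsilon$. It also shows that

$$\Pr(\|P-\hat P\|_1\ge\epsilon)\le K e^{-m\delta}\tag{1}$$

holds with $K=2^a-2$. Let $K_a(\epsilon)$ be the least $K$ for which (1) holds for all $P$ and $m$, and let $K_a=\sup_{0<\epsilon<2}K_a(\epsilon)$.

The event in (1) is the union over $A\subseteq\mathcal A$ of the events

$$E_A=\{\hat P(A)\ge P(A)+v\}.$$

Call $A$ *admissible* if $0<P(A)\le\eta$. For all other sets, $\Pr(E_A)=0$ and $d(P(A))=\infty$. A *chain* is a family of sets totally ordered by inclusion.

Finally, let $W_n=\binom n{\lfloor n/2\rfloor}$. The letters $c,C$ stand for positive absolute constants that may change between occurrences.

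## 2 Results

Our main result determines how far the factor $2^a-2$ can be lowered.

**Theorem 2.1** *For every $a\ge2$,*

$$W_{a-1}\le K_a\le W_{a+1}.\tag{2}$$

*Moreover, as $a\to\infty$,*

$$K_a=(e^{1/e}+o(1))\,W_{a-1}\sim e^{1/e}\,\frac{2^a}{\sqrt{2\pi a}}.\tag{3}$$

The next theorem describes the dependence on $\epsilon$.

**Theorem 2.2** *For all $a\ge2$ and $0<\epsilon<2$,*

$$\frac{c\,W_a}{1+(2-\epsilon)\log a}\le K_a(\epsilon)\le\frac{C\,W_a}{1+(2-\epsilon)\log a}.$$

The constant in (3) comes from an inequality for a single chain.

**Theorem 2.3** *For $0<\epsilon<2$, let $\kappa(\epsilon)$ be the least constant such that*

$$\Pr\Big(\bigcup_{A\in\mathcal C}E_A\Big)\le\kappa(\epsilon)\,e^{-m\min_{A\in\mathcal C}d(P(A))}$$

*for all $a$, $P$, $m$ and all chains $\mathcal C$. Then $\kappa(\epsilon)\le2$, and $\lim_{\epsilon\to2}\kappa(\epsilon)=e^{1/e}$.*

Section 3 comments on these theorems and Section 4 proves them.

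## 3 Discussion

The factor in [1] comes from a union bound over subsets, as does the factor $2^a$ in the Bretagnolle–Huber–Carol inequality ([2], Proposition A.6.6). The upper bound in (2) is smaller than $2^a-2$ for every $a\ge4$. For example, $126\le K_{10}\le462$, whereas $2^{10}-2=1022$. By (3), the best possible saving is of order $\sqrt a$. By Theorem 2.2, fixing $\epsilon$ saves exactly one more factor of order $\log a$. In particular, the base $2$ cannot be lowered at any $\epsilon\in(0,2)$.

Our upper bounds carry over to any smaller exponent, including the distribution-dependent quadratic exponent of [1]. The lower bounds are asserted only for the exponent $\delta$.

Later work has improved [1] in other ways. Mardia et al. [3] obtain a smaller factor when $m$ is at most of order $a$, and Agrawal [4] bounds the tail of $D(\hat P\|P)$. The factors in those bounds grow with $m$ or with $m\delta$. The bound $\exp(-m(\epsilon-\sqrt{a/m})^2/2)$ for $\epsilon\ge\sqrt{a/m}$, due to Berend and Kontorovich [5], is stronger near the typical deviation but gives up the exact exponent. Berend, Harremoës and Kontorovich [6] study $\delta$ itself, and the convexity of $d$ used below appears there. We know of no earlier determination of the order of $K_a$.

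The closest predecessor of Theorem 2.3 is Reeve's local form [7] of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [8]. It has constant $1$, but minimizes $d$ over a whole interval (Proposition 4.3). On a finite alphabet the masses $P(A)$ may skip the minimizer of $d$, and $\delta$ is then larger. Theorem 2.3 measures the cost of keeping this larger exponent. We do not know whether $\kappa(\epsilon)\le e^{1/e}$ for every $\epsilon$.

The example attaining (3) has one heavy symbol and $a-1$ symbols of mass $1/m$, with $m\sim\frac12a\log a$ and $\epsilon\to2$. Given a deviation, the number of occurrences of the heavy symbol is nearly Poisson, say with mean $\mu$. The exponent $\delta$ accounts only for the cheapest integer value of this count, whereas the probability collects all values. The discrepancy is greatest at $\mu=1/e$, where the values $0$ and $1$ have the same Chernoff exponent. It then equals $\sum_k e^{-k}/k!=e^{1/e}$.

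## 4 Proofs of main theorems

We write $q=p+v$ throughout, and set

$$\psi(s)=s-1-\log s,\qquad J_\mu(x)=x\log\frac x\mu-x+\mu,\qquad \sigma_k=\frac{k^ke^{-k}}{k!}\quad(\sigma_0=1).$$

Thus $\sigma_ke^{-J_\mu(k)}$ is the Poisson probability of $k$ at mean $\mu$. Recall that $\sigma_k$ decreases and that $\sqrt k\,\sigma_k$ increases to $1/\sqrt{2\pi}$.

For $0\le x<m\eta$, let

$$I(x)=m\,d(\eta-x/m),\qquad M(x)=\#\{i\le m:U_i>\eta-x/m\},$$

where the $U_i$ are independent and uniform on $[0,1]$. For admissible $A$, put $x_A=m(\eta-P(A))$. Then $E_A$ says that at most $x_A$ samples lie outside $A$. Along a chain, the numbers of samples outside the sets $A$ have the same joint law as the variables $M(x_A)$.

We use Sperner's and Dilworth's theorems, and the partition of the subsets of $\mathcal A$ into $W_a$ symmetric chains; see [9]. We also need five propositions, whose proofs are deferred to Appendix A. In these, $o(1)$ terms are uniform in all parameters other than those said to converge.

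**Proposition 4.1** *(a) On $(0,\eta)$,*

$$d'(p)=\psi\Big(\frac{1-q}{1-p}\Big)-\psi\Big(\frac qp\Big),\qquad d''(p)=\frac{v^2}{p^2q}+\frac{v^2}{(1-p)^2(1-q)}.$$

*The minimizer $p^*$ of $d$ satisfies $\eta/2<p^*<\min(\eta,1/2)$.*

*(b) Let $\zeta=\eta-p^*$. Then $\frac12e^{-2/\eta}\le\zeta\le C\eta^2$, and $\zeta\sim\eta^{-1}e^{-1/\eta}$ as $\eta\to0$.*

*(c) Let $\mu=m\zeta$, the minimizer of $I$. The function $xI''(x)$ is at least $v^2$ on $(0,m\eta)$, at most $C$ on $(0,\mu]$, and at most $Cv^2$ on $[\mu/2,\mu]$. As $\eta\to0$, it tends to $1$ uniformly on $(0,m\eta^3]$. Also $m\eta^3/\mu\to\infty$, and*

$$I(x)-I(\mu)=(1+o(1))J_\mu(x),\qquad 0\le x\le m\eta^3.\tag{4}$$

**Proposition 4.2** *For integers $0\le k<m\eta$,*

$$\sigma_ke^{-I(k)}\le\Pr(M(k)=k)\le\Pr(M(k)\le k)\le v^{-3/2}\sigma_ke^{-I(k)}.\tag{5}$$

*For real $0<x<m\eta$, with $p=\eta-x/m$ and $\gamma=\frac{p(1-q)}{q(1-p)}$,*

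$$\Pr(M(x)\le x)\le e^{-I(x)}\min\Big\{\gamma^{x-\lfloor x\rfloor},\ \frac C{v\sqrt{xq}}\Big\}.\tag{6}$$

**Proposition 4.3** (Reeve [7]) *If the masses of the sets in a chain $\mathcal C$ lie in $[p_-,p_+]\subset(0,\eta]$, then $\Pr(\bigcup_{A\in\mathcal C}E_A)\le\exp(-m\min_{[p_-,p_+]}d)$.*

**Proposition 4.4** *Let $Z$ be Poisson with mean $\mu$, let $j>\mu$ be an integer, and put $T_j(\mu)=e^{J_\mu(j)}\Pr(Z\ge j)$. Then $T_1(\mu)=(e^\mu-1)/(e\mu)$. If $j\ge2$ and $J_\mu(j)\ge0.36$, then $T_j(\mu)\le0.441<e^{1/e}-1$.*

**Proposition 4.5** *As $a\to\infty$ and $\eta\to0$, the admissible sets can be covered by at most $(1+o(1))W_{a-1}$ chains.*

One consequence of (4) will be used twice. Suppose that $\eta\to0$ and $\mu\to1/e$. By convexity, the minimum of $I$ over the integers is $I_0=\min(I(0),I(1))$. Since $J_{1/e}(0)=J_{1/e}(1)=1/e$, we have $I_0=I(\mu)+1/e+o(1)$. Hence, for each fixed integer $k\ge0$,

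$$\sigma_ke^{I_0-I(k)}\longrightarrow\sigma_ke^{1/e-J_{1/e}(k)}=\frac{e^{-k}}{k!}.\tag{7}$$

The first proof uses Theorems 2.2 and 2.3, whose proofs do not depend on it.

**Proof of Theorem 2.1:** Partition the subsets of $\mathcal A$ into $W_a$ symmetric chains. Exactly $\binom a{\lfloor a/2\rfloor+1}$ of these have more than one member. Apply Theorem 2.3 to those, and Chernoff's bound to the rest. This gives

$$K_a\le W_a+\binom a{\lfloor a/2\rfloor+1}=W_{a+1}.$$

For the lower bound in (2), give mass $h$ to each of $a-1$ light symbols and the remaining mass to the last symbol. Let $r=\lceil(a-1)/2\rceil$ and $\eta=rh$. For small $h$, the admissible sets are the sets of $j$ light symbols with $1\le j\le r$. Since $d(jh)=\log(1/(jh))+o(1)$ as $h\to0$, we may fix $h$ so that $\delta=d(\eta)=\log(1/\eta)$.

For a set $A$ of $r$ light symbols, the event that the observed symbols are exactly those of $A$ implies $E_A$. Its probability is at least $\eta^m(1-r(1-1/r)^m)$. These $W_{a-1}$ events are disjoint, so letting $m\to\infty$ gives $K_a\ge W_{a-1}$.

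For the upper bound in (3), consider any sequence $\epsilon=\epsilon_a$. After passing to a subsequence, $\eta\log a$ either tends to infinity or stays bounded. In the first case, $K_a(\epsilon)=o(W_a)$ by Theorem 2.2. In the second, $\eta\to0$, and Theorem 2.3 with Proposition 4.5 gives $K_a(\epsilon)\le(e^{1/e}+o(1))W_{a-1}$.

It remains to construct an example attaining (3). Let $r=\lfloor(a-1)/2\rfloor$, and let $m\ge2r$ be the least integer for which $t=m/r$ satisfies $rt^2e^{-t}\le1/e$. As $a\to\infty$,

$$t\sim\log a,\qquad rt^2e^{-t}\to1/e.$$

Give mass $1/m$ to each of $a-1$ light symbols and the remaining mass to one heavy symbol. Take $\eta=r/m=1/t$. By Proposition 4.1(b), $\mu\sim rt^2e^{-t}\to1/e$. The admissible sets are the nonempty sets of $r-k$ light symbols, $k\ge0$, and such a set has $x_A=k$. Thus $m\delta=I_0$.

Fix $k$ and such a set $A$. Let $F_A$ be the event that the heavy symbol occurs exactly $k$ times and that the observed light symbols are exactly those of $A$. Then $F_A\subseteq E_A$, and the events $F_A$ are disjoint.

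Condition on exactly $k$ samples falling outside $A$. All of them are heavy with probability at least $(1-(a-1)/m)^k\to1$. Every symbol of $A$ occurs with probability at least $1-re^{-(m-k)/r}=1-O(t^{-2})$. By (5) and (7),

$$e^{m\delta}\Pr(F_A)\ge(1-o(1))\,\frac{e^{-k}}{k!}.$$

There are $\binom{a-1}{r-k}\sim W_{a-1}$ choices of $A$. Summing over $k\le k_0$, and then letting $k_0\to\infty$, gives $\liminf K_a/W_{a-1}\ge e^{1/e}$. Stirling's formula completes the proof. □

**Proof of Theorem 2.2:** *Upper bound.* Theorem 2.3 and the chain partition give $K_a\le2W_a$. We may therefore assume that $a$ is large and $\eta\log a\ge20$. Then $\zeta\ge\frac12a^{-1/10}$.

Order the symbols so that $P(1)\le\dots\le P(a)$, and set

$$n=\lfloor a/4\rfloor,\qquad G_1=\{1,\dots,n\},\qquad G_2=\{n+1,\dots,2n\},\qquad h=P(n).$$

Thus $P(i)\le h$ on $G_1$, and $h\le P(i)\le2/a$ on $G_2$. Define

$$w(A)=\Pr\big(E_A\text{ and }\hat P(i)>P(i)\text{ for all }i\in A\big).$$

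Taking $A=\{i:\hat P(i)>P(i)\}$ shows that the left side of (1) is at most the sum of $w(A)$ over admissible $A$. Chernoff's bound gives $w(A)\le e^{-md(P(A))}\le e^{-m\delta}$.

All but $4\cdot2^ae^{-n/18}$ sets contain between $n/3$ and $2n/3$ elements of each of $G_1$ and $G_2$. The exceptional sets contribute negligibly. For each remaining admissible set, write

$$p=P(A)\ge nh/3,\qquad \theta=\frac{mhv^2}{pq}.$$

We distinguish three classes.

*Class 1: $\theta\le\frac1{16}\log a$.* We may assume that $P(i)>0$ on $A$, since otherwise $w(A)=0$. Let $Q$ equal $(q/p)P$ on $A$ and $\frac{1-q}{1-p}P$ off $A$. On $E_A$, the product measures satisfy $P^m\le e^{-md(p)}Q^m$. For $i\in A\cap G_1$ we have $Q(i)\le3/n\le1/2$, so

$$mD_B(P(i)\|Q(i))\le\frac{m(Q(i)-P(i))^2}{Q(i)(1-Q(i))}\le2\theta.$$

A binomial variable with $m$ trials and success probability greater than $1/m$ is at least its mean with probability greater than $1/4$ [10]. Applying this to $m-m\hat P(i)$ gives $P^m(\hat P(i)\le P(i))\ge1/4$; the case $m=1$ is immediate. If $\beta_i$ is the probability of the same event under $Q^m$, data processing gives

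$$2\theta\ge\tfrac14\log(1/\beta_i)-\log2,\qquad\text{so}\qquad\beta_i\ge a^{-1/2}/16.$$

Multinomial counts are negatively associated [11], so the probability that several of them all exceed given levels is at most the product of the separate probabilities. Therefore

$$w(A)\le e^{-m\delta}\prod_{i\in A\cap G_1}(1-\beta_i)\le e^{-m\delta-c\sqrt a}.$$

*Class 2: $\theta>\frac1{16}\log a$ and $|p-p^*|>\zeta/2$.* Move the mass of $A$ toward $p^*$ by adding or removing $\ell=\lfloor\sqrt a\rfloor$ elements of $G_2$. The mass changes by at least $\ell h$ and at most $2/\sqrt a\le\zeta/4$. Let $p_1$ be the point at distance $\ell h$ from $p$ in the direction of $p^*$. Then $\delta\le d(p_1)$, and convexity gives

$$d(p)-\delta\ge\ell h\,|d'(p_1)|.$$

Now $p_1\le2p$ and $|p_1-p^*|\ge\zeta/4$. Hence between $p_1$ and $p^*$ there is an interval of length $\zeta p/4$ contained in $(0,3p]$. On that interval, $d''\ge v^2/(27p^2q)$. It follows that $|d'(p_1)|\ge\zeta v^2/(108pq)$ and

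$$m(d(p)-\delta)\ge\ell\zeta\theta/108\ge ca^{2/5}.$$

Classes 1 and 2 together thus contribute at most $2^ae^{-ca^{2/5}}e^{-m\delta}$, which is negligible.

*Class 3: $\theta>\frac1{16}\log a$ and $|p-p^*|\le\zeta/2$.* Here $p\ge\eta/4$, $q\ge1/4$ and $\zeta/2\le1-q\le3\zeta/2$. If the class is nonempty, then

$$mhv^2\ge c\eta\log a,\qquad m\zeta v^2\ge ca^{9/10},\tag{8}$$

where the second inequality uses $h\le2/a$.

Treat the two sides of $p^*$ separately. On a given side, let $p_0$ be the mass closest to $p^*$ among sets of the class. Since $d''\ge2v^2/(3\zeta)$ in this range, (6) gives

$$w(A)\le\frac{Ce^{-m\delta}}{v\sqrt{m\zeta}}\exp\Big(-\frac{mv^2(p-p_0)^2}{3\zeta}\Big).$$

By Erdős's Littlewood–Offord argument [9], a half-open interval of length $h$ contains $P(A)$ for at most $2^{a-n}W_n\le CW_a$ sets $A$. Indeed, once $A\setminus G_2$ is fixed, the possible sets $A\cap G_2$ form an antichain. The contribution of the class, divided by $e^{-m\delta}$, is therefore at most

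$$\frac{CW_a}{v\sqrt{m\zeta}}\sum_{j\ge0}e^{-mv^2h^2j^2/(3\zeta)}\le CW_a\Big(\frac1{v\sqrt{m\zeta}}+\frac1{mhv^2}\Big)\le\frac{CW_a}{\eta\log a},$$

by (8). This proves the upper bound.

*Lower bound.* The choice $P=(\eta,v,0,\dots,0)$ and $m=1$ gives $K_a(\epsilon)\ge1/2$. (If $v>1/2$, note that $\delta=\log(1/\eta)$.) So we may assume that $a$ is large. Put

$$g=\lceil4\eta v^{-2}\log a\rceil,\qquad m=\lceil8ag/\eta\rceil,\qquad r=\lfloor(a-2)/2\rfloor.$$

Give mass $g/m$ to each of the light symbols $1,\dots,a-2$. Give mass $\eta-(\lfloor\mu\rfloor+rg)/m$ to symbol $a-1$, and the remainder to symbol $a$. These last two masses are positive, because the light symbols have total mass at most $\eta/8$ and $\eta/2<p^*<1/2$. If $B$ consists of $r+j$ light symbols, then $A=B\cup\{a-1\}$ has

$$x_A=k=\lfloor\mu\rfloor-jg.$$

We choose the range of $j$ as follows.

- If $v^2\mu\ge16$, allow $0\le j\le\sqrt\mu/(vg)$. Then $\mu-k\le1+\sqrt\mu/v\le\mu/2$.
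- If $v^2\mu<16$, allow only $j=0$. Since $v^2\mu\ge32a\zeta\log a$, Proposition 4.1(b) forces $v>1/2$ in this case, and so $\mu<64$.

In both cases, Proposition 4.1(c) gives $I(k)\le I(\mu)+C$. Also $j^2\le9a\zeta/(4\eta^2\log a)\le Ca/\log a$, so each allowed $j$ supplies at least $cW_a$ sets $B$.

For each of these sets,

$$\Pr(E_A)\ge\frac{c\,e^{-I(k)}}{1+v\sqrt\mu}.\tag{9}$$

For $v\ge1/2$, this follows from (5). For $v<1/2$, use the following inequality from [12]: if $Y$ is binomial with parameters $m,s$, and $1\le k<ms$ is an integer, then

$$\Pr(Y\le k)\ge\Phi\big(-\sqrt{2mD_B(k/m\|s)}\big),$$

where $\Phi$ is the standard normal distribution function. This gives $\Pr(E_A)\ge ce^{-I(k)}/(1+\sqrt{I(k)})$. Here $p^*\in(1/4,1/2)$ and $\zeta\ge c$, so $I(\mu)\le Cmv^2\le C\mu v^2$, and (9) follows.

Now condition on the number of samples outside $A$ taking any value at most $k$. Write $p=P(A)$. The count of a symbol in $B$ is binomial with mean at least $gq/p$. The count of any other light symbol is binomial with mean at most $g(1-q)/(1-p)$. Since $p\ge p^*$, Proposition 4.1(a) gives

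$$\psi\Big(\frac{1-q}{1-p}\Big)\ge\psi\Big(\frac qp\Big)\ge\frac{v^2}{2pq}\ge\frac{v^2}{2\eta},$$

where $\psi(0)=\infty$. By Chernoff's bound, each of these counts fails to lie strictly on the same side of $g$ as its mean with probability at most $e^{-gv^2/(2\eta)}\le a^{-2}$. Consequently, given $E_A$, with probability at least $1/2$ the set $B$ is exactly the set of light symbols occurring more than $g$ times.

The resulting events are disjoint for distinct $B$. Sum (9) over $B$ and use $m\delta\ge I(\mu)$. This gives $K_a(\epsilon)\ge cW_a/(v^2g)$ when $v^2\mu\ge16$, and $K_a(\epsilon)\ge cW_a$ otherwise. Since $v^2g\le1+4\eta\log a$, the lower bound follows. □

**Proof of Theorem 2.3:** Discard the inadmissible members of $\mathcal C$, and put $I_{\mathcal C}=\min_{A\in\mathcal C}I(x_A)$. Split the chain according to whether $x_A\le\mu$ or $x_A>\mu$. By Proposition 4.3, each part contributes at most $e^{-I_{\mathcal C}}$. Hence $\kappa(\epsilon)\le2$.

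Now let $\eta\to0$, and put $\Delta=I_{\mathcal C}-I(\mu)$. Proposition 4.3 also bounds the probability for the whole chain by $e^{-I(\mu)}=e^\Delta e^{-I_{\mathcal C}}$. For the upper limit we may therefore assume that $\Delta>1/e$ and that both parts are nonempty. It suffices to show that the part with $x_A>\mu$ contributes at most $(e^{1/e}-1+o(1))e^{-I_{\mathcal C}}$.

Since some $x_A\le\mu$, (4) gives $\Delta\le I(0)-I(\mu)=(1+o(1))\mu$. In particular, $\mu\ge1/3$. As $J_\mu(3\mu)>1.2\mu$, there is a $y\in(\mu,3\mu)$ with $I(y)=I_{\mathcal C}$. On $[\mu,y]$ we have $0\le I'\le(1+o(1))\log3\le2$, so $y-\mu\ge1/(2e)$.

Every $x_A>\mu$ is at least $y$, and $M$ is nondecreasing. The event to be bounded is therefore contained in

$$\{M(y)\le y\}\ \cup\bigcup_{k\in\mathbb Z,\ y<k<m\eta}\{M(k)\le k\}.\tag{10}$$

We treat the first event in (10) according to the fractional part of $y$.

- If $y-\lfloor y\rfloor\ge\sqrt\eta$, set $j=\lfloor y\rfloor+1$. At $x=y$ we have $\gamma\le y/m\le3\zeta$. By (6), the event has probability at most $(3\zeta)^{\sqrt\eta}e^{-I(y)}=o(1)e^{-I_{\mathcal C}}$.
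- Otherwise set $j=\lfloor y\rfloor$. The event is then contained in $\{M(j)\le j\}$.

In either case, $\mu<j\le6\mu$ and $I(j)\ge I_{\mathcal C}-2\sqrt\eta$. By (4), $J_\mu(j)\ge1/e-o(1)$.

Proposition 4.1(c) gives $I(k)-I(j)\ge v^2(J_\mu(k)-J_\mu(j))$ for $k\ge j$. By (5), the probability of (10) is thus at most $e^{-I_{\mathcal C}}\big(o(1)+(1+o(1))S(v^2)\big)$, where

$$S(s)=\sum_{k\ge j}\sigma_ke^{-s(J_\mu(k)-J_\mu(j))}.$$

We have $S(1)=T_j(\mu)\le e^{1/e}-1+o(1)$ by Proposition 4.4. For $j=1$, this uses the monotonicity of $T_1$ and the fact that $J_\mu(1)\ge1/e-o(1)$ forces $\mu\le1/e+o(1)$.

For $Z$ Poisson with mean $\mu$, Chernoff's bound gives $\Pr(Z\ge j,\ J_\mu(Z)\ge t)\le e^{-\max(t,J_\mu(j))}$. Integrating,

$$S(1/2)=e^{J_\mu(j)/2}\,\mathbb E\big[e^{J_\mu(Z)/2};\,Z\ge j\big]\le2.$$

Hölder's inequality now yields

$$S(v^2)\le S(1)^{2v^2-1}S(1/2)^{2-2v^2}\le e^{1/e}-1+o(1).$$

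This proves $\limsup\kappa(\epsilon)\le e^{1/e}$.

For the reverse inequality, take $m=\lceil1/(e\zeta)\rceil$, so that $\mu\to1/e$. Fix $k_0\ge1$, and choose a distribution and a chain with $x_A=0,1,\dots,k_0$. The events $\{M(0)=M(k)=k\}$, for $0\le k\le k_0$, are disjoint, and each implies $M(k)\le k$. Their probabilities are

$$\Big(\frac v{v+k/m}\Big)^k\Pr(M(k)=k).$$

By (5) and (7), $\liminf\kappa(\epsilon)\ge\sum_{k\le k_0}e^{-k}/k!$. Let $k_0\to\infty$. □

## Appendix

## A Proofs of propositions

**Proof of Proposition 4.1:** The formulas in (a) follow by differentiation. They show that $d$ is strictly convex and that $d'(p)\to\infty$ as $p\to\eta$. Moreover,

$$d'(\eta/2)=2\log\frac{1+v}{1-v}-\frac{4v}{1-v^2}<0,$$

and for $v<1/2$,

$$d'(1/2)=\log\frac{1+2v}{1-2v}-4v>0.$$

This locates $p^*$.

The equation $d'(p^*)=0$ can be written as

$$\zeta=\frac{(1-\zeta)(1-p^*)}{p^*}\exp\Big(-\frac v{p^*(1-p^*)}\Big).$$

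By (a), this gives $\frac12e^{-2/\eta}\le\zeta\le(2/\eta)e^{-v/\eta}\le C\eta^2$. As $\eta\to0$, the middle bound shows that $\zeta$ is smaller than every power of $\eta$. Hence $v/(p^*(1-p^*))=1/\eta+o(1)$, which proves (b).

For (c), with $p=\eta-x/m$, we have

$$xI''(x)=\frac{v^2}{(1-p)^2}+\frac{v^2(1-q)}{p^2q}.$$

The first term lies in $[v^2,1]$. It is at most $16v^2$ for $x\ge\mu/2$, since then $p\le3/4$. For $x\le\mu$, the second term is at most $8v^2\zeta/\eta^2\le Cv^2$. For $x\le m\eta^3$ and $\eta\to0$, it is $O(\eta)$. Finally, (4) follows by integrating twice from $\mu$, because $J_\mu''(x)=1/x$. □

**Proof of Proposition 4.2:** Let $f_x$ be the binomial mass function with parameters $m$ and $x/m$. For $x>0$,

$$\Pr(M(x)=i)=e^{-I(x)}\gamma^{x-i}f_x(i),\qquad 1-\gamma=\frac v{q(1-p)}\ge v.$$

Summing over $i\le x$ gives (6), since $\max_if_x(i)\le C/\sqrt{xq}$.

For an integer $k\ge1$, the mode of $f_k$ is $k$, so $\Pr(M(k)\le k)\le v^{-1}e^{-I(k)}f_k(k)$. Also

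$$f_k(k)=\sigma_k\frac{\sigma_{m-k}}{\sigma_m},\qquad 1\le\frac{\sigma_{m-k}}{\sigma_m}\le\sqrt{\frac m{m-k}}\le v^{-1/2}.$$

This proves (5) for $k\ge1$. For $k=0$, we have $\Pr(M(0)=0)=\eta^m=e^{-I(0)}$. □

**Proof of Proposition 4.3:** We give a short version of the martingale argument in [7]. Let $p_0$ minimize $d$ on $[p_-,p_+]$. If $p_0=\eta$, the interval is a single point and the claim is Chernoff's bound. Otherwise put $\lambda=v/(1-p_0-v)$ and

$$L_A=(1+\lambda)^{-m}\big(1+\lambda/P(A)\big)^{m\hat P(A)}.$$

As $A$ decreases along the chain, the counts $m\hat P(A)$ undergo binomial thinning. Hence $L_A$ is a martingale with mean $1$. On $E_A$ we have $L_A\ge e^{md_\lambda(P(A))}$, where

$$d_\lambda(p)=(p+v)\log(1+\lambda/p)-\log(1+\lambda).$$

The variational formula for $D_B$ gives $d_\lambda\le d$, with equality at $p_0$. Thus $d_\lambda'(p_0)=d'(p_0)$. The function

$$G(p)=\frac{d_\lambda(p)-d(p_0)}{\log(1+\lambda/p)}=p+v-\frac{d(p_0)+\log(1+\lambda)}\lambda\int_0^1p^s(p+\lambda)^{1-s}\,ds$$

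is convex, because the integrand is concave in $p$. It vanishes at $p_0$, and $G'(p_0)$ has the sign of $d'(p_0)$. Therefore $G(p)\ge G'(p_0)(p-p_0)\ge0$ on $[p_-,p_+]$. So $E_A$ implies $L_A\ge e^{md(p_0)}$, and Doob's inequality finishes the proof. □

**Proof of Proposition 4.4:** The formula for $T_1$ is immediate. In general,

$$T_j(\mu)=\sigma_j\sum_{i\ge0}\frac{\mu^ij!}{(j+i)!}\le\frac{\sigma_j}{1-\mu/(j+1)}.$$

Since $J_{1.1}(2)<0.3$ and $J_{1.9}(3)<0.3$, the hypothesis forces $\mu<1.1$ for $j=2$ and $\mu<1.9$ for $j=3$. In both cases the last bound is less than $0.43$.

For $j\ge4$, start from

$$\Pr(Z\ge j)=\sigma_j\int_0^\mu\frac jt\,e^{-J_t(j)}\,dt.$$

Substitute $z=J_t(j)=j\psi(t/j)$, and put $z_0=J_\mu(j)$ and $u(z)=1/(1-t/j)$. Then $T_j(\mu)=\sigma_j\,\mathbb E\,u(z_0+\xi)$, where $\xi$ is exponential with mean $1$.

The inequality $\psi(s)\le(1-s)^2/(2s)$, valid for $0<s\le1$, gives $u(u-1)\le j/(2z)$. Thus $u(z)\le\frac12+\sqrt{\frac14+\frac j{2z}}$. Integration by parts and Jensen's inequality give

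$$\mathbb E\frac1{z_0+\xi}=\mathbb E\log\Big(1+\frac\xi{z_0}\Big)\le\log\Big(1+\frac1{0.36}\Big)<\frac43.$$

Using Jensen's inequality once more, together with $\sigma_j\le(2\pi j)^{-1/2}$, we obtain

$$T_j(\mu)\le\frac1{\sqrt{2\pi}}\Big(\frac1{2\sqrt j}+\sqrt{\frac1{4j}+\frac23}\Big)<0.441\qquad(j\ge4).\qquad\square$$

**Proof of Proposition 4.5:** If some symbol has mass greater than $\eta$, no admissible set contains it, and $W_{a-1}$ chains suffice.

Otherwise, let $\mathcal B$ be an antichain of admissible sets, and put $k=\lceil a/3\rceil$. Only $o(W_a)$ sets have size less than $k$. To count the others we use Lubell's argument [9]. Order the alphabet uniformly at random. The total mass of the first $k$ symbols has mean at least $1/3$ and variance at most $\frac14\sum_iP(i)^2\le\eta/4$. By Chebyshev's inequality, it is at most $\eta$ with probability $O(\eta)$.

Each $A\in\mathcal B$ with $|A|\ge k$ is an initial segment of the ordering with probability at least $1/W_a$. These events are disjoint, and each forces the first $k$ symbols to have mass at most $\eta$. Hence $|\mathcal B|=o(W_a)$, and Dilworth's theorem gives a cover by $o(W_a)$ chains. □
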